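# Exact Regret of Distributed Multi-Armed Bandits over Arbitrary Graph Sequences

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper considers N agents that face the same M arms and communicate over a time-varying directed graph. The value of an arm is the average of the agents' local reward means. Logarithmic regret is known to be attainable when the graphs are uniformly strongly connected and carry doubly stochastic weights. It is shown here that logarithmic regret is attainable if and only if, for some α > 0 and all large t, what each agent knew at time $t^\alpha$ reaches every agent by time t. One algorithm attains it on all such sequences, with no weights and no global information. More generally, for every graph sequence and every slowly varying order of growth, the paper decides whether that order is attainable and finds the exact region of leading coefficients, agent by agent and arm by arm. The answer depends on round trips of information. For uniformly strongly connected graphs it gives the optimal coefficient of log T, which is at most $\sum_k 1/(2N\Delta_k)$, where the $\Delta_k$ are the positive reward gaps.**

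## I. Introduction

In a multi-armed bandit problem, a player repeatedly selects one of several arms with unknown reward distributions and tries to lose little against the best arm. The unavoidable loss, or regret, is logarithmic in time [1], and upper confidence bound (UCB) algorithms attain this order [2]. For a single player with bounded rewards, the best leading coefficient is also known [3], [4].

In networked versions, many agents play at once and exchange information with their neighbors [5], [6]. We study the heterogeneous model of [7], in which each agent observes biased rewards and only the network average of the local means matters. No agent can solve this problem alone.

Zhu and Liu [8] gave a distributed UCB algorithm for this model that does not use the network size. Their main result [8, Theorem 2] assumes a uniformly strongly connected graph sequence with doubly stochastic weights. It bounds the regret of agent $i$ by

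$$\sum_{k:\Delta_k>0}\frac{12(1+\beta_i)^4}{\delta_i\Delta_k}\log T+O(1),\tag{1}$$

where $\beta_i>0$ is a parameter and $\delta_i\le N$ is a neighborhood size.

Later work reached the order $\sum_k\log T/(N\Delta_k)$ per agent on fixed graphs [9]. For Erdős–Rényi graphs, [10] obtains $\sum_k64\log T/(N\Delta_k)$ plus logarithmic network terms, using $N$ and spectral information. Guarantees covering both stochastic and adversarial rewards appear in [11]. With a central server, [12] proves a Gaussian lower bound of Graves–Lai type [14], and [13] matches it up to an absolute factor. To our knowledge, this literature does not say how much connectivity logarithmic regret requires, or what the best regret is on a given graph sequence.

This paper addresses both questions. Theorem 1 replaces uniform strong connectivity by a necessary and sufficient condition and removes the weights. Theorem 2 characterizes the attainable orders and coefficients on every graph sequence. Corollary 1 returns to the graphs of [8] and lowers the coefficient in (1) to its optimal value, a gain of at least $24N/\delta_i$. The results are asymptotic, and we do not give explicit lower-order terms.

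The main new ingredient is a lower bound that follows information along two legs. An agent must first learn from the others that an arm is in doubt. It must then sample that arm and report back. The usual single change of measure [1], [14] sees only one leg. Related limits on adaptivity arise in batched bandits [15], and changes of measure restricted to an event with few samples are used in [1], [16].

## II. Problem Formulation

There are $N>1$ agents and $M>1$ arms, indexed by $[N]$ and $[M]$. In round $t=1,2,\dots$, agent $i$ pulls an arm $a_i(t)$, observes a reward, and then broadcasts along the arcs of a directed graph $\mathbb G(t)$. The graph sequence is deterministic, and every vertex has a self-arc. Let $\mathcal N_i(t)$ be the set of in-neighbors of $i$.

An *instance* $\nu$ assigns a distribution $\nu_{i,k}$ on $[0,1]$, with mean $\mu_{i,k}$, to each agent and arm. Every pull of arm $k$ by agent $i$ returns an independent draw from $\nu_{i,k}$. Write $\nu_k=(\nu_{i,k})_{i\in[N]}$ and $\mu_k=\frac1N\sum_i\mu_{i,k}$. For the instance under study, number the arms so that $\mu_1\ge\dots\ge\mu_M$. Put $\Delta_k=\mu_1-\mu_k$ and $D=\mathrm{diag}(\Delta_1,\dots,\Delta_M)$. If $n_{i,k}(T)$ counts the pulls of arm $k$ by agent $i$ up to round $T$, the regret of agent $i$ is

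$$R_i(T)=\sum_k\Delta_k\,\mathbf E\,n_{i,k}(T).$$

A *route* over $\mathbb G(s),\dots,\mathbb G(t)$ follows one arc of each graph in order. Let $\sigma_{j,i}(t)$ be the largest $s\le t$ for which such a route leads from $j$ to $i$, or $0$ if there is none. It is the last round of agent $j$ that agent $i$ can know about at time $t$. It is nondecreasing in $t$, and concatenating routes gives

$$s<\sigma_{j,i}(t)\ \Longrightarrow\ \sigma_{h,j}(s)\le\sigma_{h,i}(t)\quad\text{for all }h.\tag{2}$$

Set $\tau(t)=\min_{i,j}\sigma_{j,i}(t)$. Logarithms are natural, and the logarithm of time $0$ is read as $0$. We call the sequence *polynomially connected* if

$$\liminf_{t\to\infty}\frac{\log\tau(t)}{\log t}>0.$$

The sequence is *uniformly strongly connected* if, for some $l$, any $l$ consecutive graphs have a strongly connected composition. In that case $\tau(t)\ge t-(N-1)l$ [17]. Polynomial connectivity is much weaker, since it allows all but $O(\log\log T)$ of the first $T$ rounds to be silent.

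The *view* $H_i(t)$ consists of a random seed and, for each $h$, the arms and rewards of agent $h$ up to round $\sigma_{h,i}(t)$. An *algorithm* is any rule under which $a_i(t+1)$ is a function of $H_i(t)$. Our lower bounds therefore allow unlimited messages, shared randomness, and full knowledge of the graph sequence. An algorithm is *consistent* if $R_i(T)=o(T^a)$ for every $a>0$, agent, and instance.

A *scale* is a nondecreasing function $r$ on the nonnegative integers with $r(t)\ge\log t$ and $r(2t)/r(t)\to1$. Examples are $\log t$, $\log^2t$, and $\exp\sqrt{\log t}$. Every scale satisfies $r(t)=t^{o(1)}$. The *coefficient matrix* $c$ of an algorithm on an instance has entries

$$c_{i,k}=\limsup_{T\to\infty}\frac{\mathbf E\,n_{i,k}(T)}{r(T)}\quad\text{if }\Delta_k>0,$$

and $c_{i,k}=0$ otherwise.

Performance is measured by $\Psi(cD)$, where $\Psi$ is a *monotone norm* on $N\times M$ matrices, that is, a norm nondecreasing in the absolute value of each entry. The main example is $\Psi_{\max}(x)=\max_i\sum_k|x_{i,k}|$. For every agent, $\limsup_TR_i(T)/r(T)\le\Psi_{\max}(cD)$.

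## III. Algorithm

We first introduce a measure of the evidence against an arm. For a distribution $F$ on $[0,1]$ and $\lambda\in[0,1)$, define as in [3], [4]

$$K(F,\lambda)=\inf\{\mathrm{KL}(F,G):G\text{ on }[0,1]\text{ has mean at least }\lambda\}.$$

For a tuple $F=(F_1,\dots,F_N)$ and $w\in[0,\infty)^N$, let

$$J(F,w,\theta)=\inf\Big\{\sum_hw_hK(F_h,\lambda_h):\lambda\in[0,1)^N,\ \frac1N\sum_h\lambda_h\ge\theta\Big\},$$

which is $+\infty$ for $\theta\ge1$. We write $\mathrm{kl}$ for the Bernoulli divergence, $\odot$ for the entrywise product, $\mathbf 1$ for an all-ones vector, $w_k$ for column $k$ of a matrix $w$, and $\|\cdot\|_2$ for the entrywise Euclidean norm.

The inputs of the algorithm are a scale $r$, a function $g\ge1$, a finite set $\hat\Gamma\subset(0,\infty)^N$, a monotone norm $\Psi$, and a tolerance $\epsilon>0$. Let $\beta$ be the largest number in $(0,1]$ such that

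$$\beta\|x\|_2\le\epsilon\Psi(x)\ \text{ for all }x,\qquad\beta\,\Psi(\mathbf 1\mathbf 1^\top)\le\epsilon.\tag{3}$$

Each pull either explores or exploits, and only exploration rewards are stored. Let $m_{i,k}(t)$ count the exploration pulls of arm $k$ by agent $i$ up to round $t$. The *record* of agent $i$ at time $t$ contains a tag, the stamp $t$, these counts, and the empirical distributions of the stored rewards. Each agent keeps a *table* holding the newest record it has seen for each tag.

Consider the table of agent $i$ at time $t$. Let $m_{h,k}$ and $\hat\nu_{h,k}$ be its counts and distributions, and let $\underline m$ be its smallest count. The agent computes

$$z_{i,k}(t)=\frac1N\sum_h\mathrm{mean}(\hat\nu_{h,k}),\qquad\rho_{i,k}(t)=\frac1N\sum_hm_{h,k}^{-1/2},$$

$$L_i(t)=\max_{\gamma\in\hat\Gamma}\min_h\frac{r(\sigma_{h,i}(t))}{\gamma_h},\qquad\theta_i(t)=\max_k\Big\{z_{i,k}(t)-g(t)^{1/4}L_i(t)^{1/2}\rho_{i,k}(t)\Big\},\tag{4}$$

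with $L_i(t)=0$ if $\hat\Gamma$ is empty. The numbers $\sigma_{h,i}(t)$ are available because they are the stamps in the table.

Next put $z^*=\max_kz_{i,k}(t)$, $\hat D=\mathrm{diag}(z^*-z_{i,k}(t))$, $\hat\theta=z^*-\underline m^{-1/4}$, and $S_i(t)=\{k:z_{i,k}(t)<\hat\theta\}$. The *plan* $w^i(t)$ minimizes $\Psi(w\hat D)+\beta\|w\hat D\|_2$ over nonnegative $N\times M$ matrices $w$ that vanish outside the columns $S_i(t)$ and satisfy

$$J(\hat\nu_k,\gamma\odot w_k,\hat\theta)\ge1\qquad\text{for all }k\in S_i(t),\ \gamma\in\hat\Gamma.\tag{5}$$

Lemma 6 shows that the plan is well defined.

**Algorithm 1.**

**Initialization:** Each agent draws its tag uniformly from $[0,1]$ and explores every arm once in rounds $1,\dots,M$. Records are formed from round $M$ on.

In round $t+1>M$, agent $i$ does the following.

1) **Decision Making:** Arm $k$ is *cleared* if $k\in S_i(t)$ and $J(\hat\nu_k,m_k,\theta_i(t))\ge L_i(t)$. Its target is
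$$B_{i,k}(t)=\begin{cases}\min\{w^i_{i,k}(t)+\beta,\ g(t)\}\,r(t)&\text{if }k\text{ is cleared},\\ g(t)\,r(t)&\text{otherwise.}\end{cases}$$
   a) If some arms have $m_{i,k}(t)<B_{i,k}(t)$, the agent explores one of them with the smallest count.

   b) Otherwise it exploits an arm that maximizes $Q_{i,k}(t)=z_{i,k}(t)-\sqrt{2\log t}\,\rho_{i,k}(t)$.

2) **Transmission:** The agent renews its own record and broadcasts its table.

3) **Updating:** For each tag, it keeps the newest record it has seen.

A cleared arm is sampled only as much as the plan requires, plus a small margin. An arm in doubt is sampled far more, so that later reports about it are accurate.

An agent uses the tags it knows in place of $[N]$, and acts arbitrarily if a quantity is undefined. The tags are almost surely distinct. If $\tau(t)\to\infty$, all tables are therefore complete after a deterministic time. The analysis does not depend on the decisions made before that time.

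The *self-tuned* version needs no global information. Each agent broadcasts an integer $\kappa_i$, initially $1$. In round $t$ it sets $\kappa_i(t)$ to the largest of the values $\kappa_j(t-1)$, $j\in\mathcal N_i(t)$, and the values $\lceil\log(t+2)/\log(\sigma+2)\rceil$ for the stamps $\sigma$ in its table. It uses

$$r(t)=\log t,\quad g(t)=1+\log t,\quad\Psi=\Psi_{\max},\quad\hat\Gamma=\{\kappa_i(t)^{-2}\mathbf 1\}.\tag{6}$$

**Theorem 1:** Some algorithm gives every agent $O(\log T)$ regret on every instance if and only if the graph sequence is polynomially connected. More precisely:

a) On a polynomially connected sequence, self-tuned Algorithm 1 satisfies, for every instance and agent,
$$\limsup_{T\to\infty}\frac{R_i(T)}{\log T}\le(1+\epsilon)\,\kappa^2\sum_{k:\Delta_k>0}\frac{\Delta_k}{N\,\mathrm{kl}(\mu_k,\mu_1)}+\epsilon,$$
where $\kappa=\lceil\sup_t\log(t+2)/\log(\tau(t)+2)\rceil<\infty$.

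b) On any other sequence, every consistent algorithm has $\limsup_T\max_iR_i(T)/\log T=\infty$ on every instance with $\mu_M<\mu_1<1$.

Exact coefficients require a finer description of the graphs. Fix a scale $r$. A *critical sequence* consists of agents $i,j$, possibly equal, and times $t_q\to\infty$ and $0\le s_q\le\sigma_{j,i}(t_q)$ such that

$$r(\sigma_{j,i}(t_q))=O(\log t_q),\qquad\sigma_{j,i}(t_q)-s_q=O(\log t_q).\tag{7}$$

The first condition says that routine sampling puts only $O(\log t_q)$ samples in the last report from $j$ to $i$. The second says that doubts arising after time $s_q$ come too late to change this. The *round-trip set* $\Gamma_r$ consists of all limits

$$\gamma=\lim_{q\to\infty}\Big(\frac{r(\sigma_{h,j}(s_q))}{\log t_q}\Big)_{h\in[N]}\tag{8}$$

along critical sequences. Let $\gamma_{\min}$ be the infimum of all entries of all vectors in $\Gamma_r$, with $\gamma_{\min}=\infty$ if the set is empty.

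For $\Gamma\subset[0,\infty)^N$, let $\mathcal W(\nu,\Gamma)$ be the set of nonnegative $N\times M$ matrices $w$ that vanish on the optimal arms and satisfy

$$J(\nu_k,\gamma\odot w_k,\mu_1)\ge1\qquad\text{whenever }\Delta_k>0,\ \gamma\in\Gamma.$$

Put $V(\nu,\Gamma)=\inf\{\Psi(wD):w\in\mathcal W(\nu,\Gamma)\}$.

**Theorem 2:** Fix any graph sequence and any scale $r$.

a) Some algorithm gives every agent $O(r(T))$ regret on every instance if and only if $\gamma_{\min}>0$.

b) If a consistent algorithm has a finite coefficient matrix $c$ on $\nu$, then $c\in\mathcal W(\nu,\Gamma_r)$. In particular, $\Psi(cD)\ge V(\nu,\Gamma_r)$.

c) Suppose $\gamma_{\min}>0$. For every monotone norm $\Psi$ and every $\eta>0$, there are inputs with which Algorithm 1 satisfies
$$\Psi(cD)\le(1+\eta)V(\nu,\Gamma_r)+\eta<\infty$$
on all instances simultaneously. Moreover, for each $\nu$, the set $\mathcal W(\nu,\Gamma_r)$ is exact: for every $w$ in it and every $\eta>0$, some consistent algorithm has $c_{i,k}\le w_{i,k}+\eta$ on $\nu$ for all $i,k$.

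The inputs in part c) depend on the graph sequence. For the graphs of [8], no such knowledge is needed. Let $V_0$ denote $V(\nu,\{\mathbf 1\})$ for the norm $\Psi_{\max}$.

**Corollary 1:** Suppose the sequence is uniformly strongly connected or, more generally, that $\log\tau(t)/\log t\to1$. Run Algorithm 1 with (6) and $\kappa_i(t)\equiv1$. Then, for every instance and agent,

$$\limsup_{T\to\infty}\frac{R_i(T)}{\log T}\le(1+\epsilon)V_0+\epsilon,\qquad V_0\le\sum_{k:\Delta_k>0}\frac{\Delta_k}{N\,\mathrm{kl}(\mu_k,\mu_1)}\le\sum_{k:\Delta_k>0}\frac1{2N\Delta_k}.\tag{9}$$

Conversely, every consistent algorithm has $\limsup_T\max_iR_i(T)/\log T\ge V_0$.

*Remark 1:* Theorem 2 takes the upper limit separately for each arm. For $M=2$, and for all $M$ under Corollary 1, it gives the infimum of $\limsup_T\max_iR_i(T)/r(T)$ itself. In general it places that infimum between $V/(M-1)$ and $V$, where $V=V(\nu,\Gamma_r)$ for $\Psi_{\max}$. □

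*Remark 2:* Agents that do not wish to disclose empirical distributions can replace each reward $X$ by a Bernoulli variable with mean $X$. Means and regrets are unchanged, and a record then reveals only counts and sample means. Theorem 1a) and the two explicit bounds in (9) still hold. □

*Remark 3:* Tables are longer than the $O(M)$ numbers per message used in [8]. On uniformly strongly connected sequences, however, Corollary 1 holds with three numbers per message. This is proved at the end of Section IV. □

## IV. Analysis

We assume that some arm is suboptimal, since otherwise all regrets vanish. Thus $\mu_1>0$.

Let $d(F,F')$ be the supremum distance between distribution functions. It bounds the difference of the means. For the empirical distribution $\hat F_m$ of $m$ independent draws from $F$, the Dvoretzky–Kiefer–Wolfowitz inequality [18] states that

$$\mathbf P\big(d(\hat F_m,F)>x\big)\le2e^{-2mx^2}.\tag{10}$$

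By its definition and the convexity of KL, the function $K(F,\cdot)$ is nondecreasing and convex, and it vanishes up to the mean of $F$. We also use its dual form, due to Honda and Takemura [4].

**Lemma 1:** For every $F$ on $[0,1]$ and $\lambda\in[0,1)$,
$$K(F,\lambda)=\max_{b\in[0,1]}\mathbf E_F\log\Big(1-b+b\,\frac{1-X}{1-\lambda}\Big).$$
In particular, $K(F,\lambda)\le-\log(1-\lambda)$.

**Lemma 2:** Let $\theta<1$.

a) $J$ is nondecreasing in $w$ and $\theta$. In $w$ it is concave, upper semicontinuous, and positively homogeneous.

b) If the means of the $F_h$ have average $a\le\theta$, then $J(F,\mathbf 1,\theta)\ge N\,\mathrm{kl}(a,\theta)$.

c) $J$ is jointly continuous in $(F,w,\theta)$ for $0<\theta<1$, with the metric $d$ on distributions.

*Proof:* Part a) holds because $J$ is an infimum of nonnegative linear forms in $w$, over a set that shrinks as $\theta$ grows. For b), data processing bounds $\mathrm{KL}(F_h,G_h)$ below by the kl divergence of the two means. Now use the joint convexity of kl and the monotonicity of $\mathrm{kl}(a,\cdot)$ on $[a,1]$.

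For c), let $\xi\in(0,1/2)$, $\lambda\le1-\xi$, and $d(F_h,F_h')\le\xi^3$. In Lemma 1, replace the maximizer $b$ for $F'_h$ by $(1-\xi)b$. This loses at most $-\log(1-\xi)\le2\xi$ and makes the integrand $\xi^{-2}$-Lipschitz in $X$. Integration by parts then gives $K(F_h',\lambda)\le K(F_h,\lambda)+3\xi$. Replacing each $\lambda_h$ in the definition of $J$ by $\max\{\lambda_h-\xi,0\}$, we obtain

$$J(F',w',\theta-\xi)\le J(F,w,\theta)+3\xi\|w\|_1+\|w-w'\|_1\log(1/\xi).$$

Apply this in both directions along a sequence converging to $(F,w,\theta)$. All limit points of the values of $J$ lie between $J(F,w,\theta-2\xi)-3\xi\|w\|_1$ and $J(F,w,\theta+2\xi)+3\xi\|w\|_1$. The function $J(F,w,\cdot)$ is finite and convex on $(0,1)$, hence continuous. Let $\xi\to0$. ■

The next lemma is a form of Cover's universal portfolio bound [19]; see [20] for its use with $K$.

**Lemma 3:** If $\lambda\in[0,1)$ is at most the mean of $F$, then $\mathbf E\exp(mK(\hat F_m,\lambda))\le m+1$.

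*Proof:* Put $Y_s=(1-X_s)/(1-\lambda)$, so that $Y_s\ge0$ and $\mathbf EY_s\le1$. Let $e_a$ be the elementary symmetric polynomial of degree $a$ in $Y_1,\dots,Y_m$. By Lemma 1,

$$e^{mK(\hat F_m,\lambda)}=\max_b\sum_{a=0}^me_a\,b^a(1-b)^{m-a}\le\sum_{a=0}^me_a\Big/\binom ma.$$

Each term on the right has expectation at most one. ■

### A. Lower Bound

List the pulls in a view $H_i(t)$ in order of time. By (2), each is determined by the seed and earlier entries. The view is therefore the history of a single bandit policy with $NM$ arms and a fixed horizon. Hence likelihood ratios on the view are products over its observed rewards, and the divergence decomposition [21, Lemma 15.1] gives

$$\mathrm{KL}\big(\mathbf P_\nu|_{H_i(t)},\mathbf P_{\nu'}|_{H_i(t)}\big)=\sum_{h,k}\mathbf E_\nu\big[n_{h,k}(\sigma_{h,i}(t))\big]\,\mathrm{KL}(\nu_{h,k},\nu'_{h,k}).\tag{11}$$

**Lemma 4:** Suppose a consistent algorithm has a finite coefficient matrix on $\nu$. Let $\Delta_k>0$, and let $\lambda\in[0,1)^N$ have average at least $\mu_1$. Then, along every critical sequence,

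$$\liminf_{q\to\infty}\frac1{\log t_q}\sum_hK(\nu_{h,k},\lambda_h)\,\mathbf E_\nu\,n_{h,k}(\sigma_{h,j}(s_q))\ge1.$$

*Proof:* The hypothesis implies $\mu_1<1$. Drop the index $q$, write $u=\sigma_{j,i}(t)$, and fix $\eta\in(0,1/2)$. We pass from $\nu$ to an instance in which arm $k$ ties with arm 1, and then break the tie at agent $j$ alone.

*Step 1: A tie.* For each $h$, choose $G_h$ with mean at least $\lambda_h$ and $\mathrm{KL}(\nu_{h,k},G_h)\le K(\nu_{h,k},\lambda_h)+\eta$. Let $G_h'=(1-\eta)G_h+\eta\,\mathrm{Unif}[\mu_1,1]$. The means of the $G'_h$ have average greater than $\mu_1$. So for some $a\in(0,1)$, the means of $\nu^0_{h,k}=(1-a)\nu_{h,k}+aG'_h$ have average exactly $\mu_1$. None of these distributions is a point mass. By convexity and $G_h'\ge(1-\eta)G_h$,

$$\mathrm{KL}(\nu_{h,k},\nu^0_{h,k})\le K(\nu_{h,k},\lambda_h)+3\eta.\tag{12}$$

Let $\nu^0$ agree with $\nu$ on the other arms, and let $\mathbf P_0$ denote probability under $\nu^0$.

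*Step 2: Few samples.* By (7) and the finiteness of $c$, we have $\mathbf E_\nu n_{h,k}(u)=O(\log t)$ for all $h$. By Markov's inequality, there is a constant $C$ such that the event $E=\{n_{j,k}(s)\le C\log t\}$ has $\mathbf P_\nu(E)\ge1-\eta$ for all large $q$. This event is determined by $H_j(s)$, and also by $H_i(t)$. By (7) again, there is a constant $C'$ such that $n_{j,k}(u)\le C'\log t$ on $E$.

*Step 3: Breaking the tie.* Let $\bar x$ and $v>0$ be the mean and variance of $\nu^0_{j,k}$. For $\xi\in(0,1)$, obtain $\nu^\pm$ from $\nu^0$ by giving this one distribution the density $1\pm\xi(x-\bar x)$ with respect to $\nu^0_{j,k}$. Arm $k$ then has value $\mu_1\pm\xi v/N$.

On $E$, the likelihood ratio of $\nu^\pm$ to $\nu^0$ on $H_i(t)$ is at least $(1-\xi)^{C'\log t}$. Agent $i$ loses at least $\xi vt/(2N)$ under $\nu^+$ if $n_{i,k}(t)\le t/2$, and under $\nu^-$ otherwise. Its regrets on the two instances therefore satisfy

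$$R_i^+(t)+R_i^-(t)\ge\frac{\xi vt}{2N}(1-\xi)^{C'\log t}\,\mathbf P_0(E).$$

By consistency, $\liminf\log(1/\mathbf P_0(E))/\log t\ge1+C'\log(1-\xi)$. Neither $\mathbf P_0(E)$ nor $C'$ depends on $\xi$, so this lower limit is at least $1$.

*Step 4: The first leg.* Data processing on the view $H_j(s)$ gives

$$\mathrm{KL}\big(\mathbf P_\nu|_{H_j(s)},\mathbf P_0|_{H_j(s)}\big)\ge\mathbf P_\nu(E)\log\frac1{\mathbf P_0(E)}-\log2\ge(1-\eta-o(1))\log t.$$

Bound the left side by (11) and (12). The expected counts there are $O(\log t)$ with a constant independent of $\eta$. Letting $\eta\to0$ proves the lemma. ■

### B. Upper Bound

Let $\pi(t)=\lfloor\tau(t)/2\rfloor$. Throughout this subsection we assume the following.

- **(A1)** $\tau(t)\to\infty$, and after a deterministic time all agents use the same fixed inputs.
- **(A2)** Every vector in $\Gamma_r$ is entrywise at least some vector in $\hat\Gamma$.
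- **(A3)** $g$ is nondecreasing and unbounded, $g(t)=O(\log t)$, and $g(t)=O(g(\pi(t)))$.

**Proposition 1:** Under (A1)–(A3), Algorithm 1 has $\Psi(cD)\le(1+\epsilon)V(\nu,\hat\Gamma)+\epsilon$ on every instance.

Following an estimated allocation, with a fallback when a test fails, is a design taken from [14], [22], [23], [13]. The additional task here is to show that the fallback acts early enough when the tables are out of date.

As usual, we draw the exploration rewards of each pair $(h,k)$ in advance, as mutually independent i.i.d. sequences. Let $\hat\nu_{h,k,m}$ be the empirical distribution of the first $m$ terms. Implied constants, $o(1)$ terms, and thresholds for "large" times are deterministic. They may depend on the instance, the graphs, and the inputs.

**Lemma 5:** a) If $B_{h,k}(s)\ge x>0$ at each of the $M\lceil x\rceil$ times $s$ immediately before $u$, then $m_{h,k}(u)\ge x$.

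b) For all large $u$,
$$\beta\,r(\lfloor u/2\rfloor)\le\min_{\lfloor u/2\rfloor\le s<u}B_{h,k}(s)\le m_{h,k}(u)\le g(u)r(u)+1.$$

*Proof:* Suppose $m_{h,k}(u)<x$. Then each of those decisions explores an arm whose count is below $x$. Counts start at one, so fewer than $M\lceil x\rceil$ such pulls are possible. This proves a).

Targets at time $s$ lie between $\beta r(s)$ and $g(s)r(s)=s^{o(1)}$. So a) gives the lower bounds in b). The upper bound holds because a count grows only while it is below its target. ■

Let $w^*$ minimize $\Psi(wD)+\beta\|wD\|_2$ over $\mathcal W(\nu,\hat\Gamma)$. Call a table *accurate* if $d(\hat\nu_{h,k},\nu_{h,k})\le\underline m^{-1/3}$ for all $h,k$.

**Lemma 6:** The matrix $w^*$ and all plans exist and are unique. Moreover:

a) Fix $\eta>0$ and a suboptimal arm $k$. There is $\xi>0$ such that $J(F,\gamma\odot(w_k^*+\eta\mathbf 1),\theta)\ge1$ whenever $\gamma\in\hat\Gamma$, $\max_hd(F_h,\nu_{h,k})\le\xi$, and $\theta\ge\mu_1-\xi$.

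b) Uniformly over accurate tables, as $\underline m\to\infty$, the set $S_i(t)$ eventually equals the set of suboptimal arms and the plan tends to $w^*$.

*Proof:* By Lemma 2, each feasible set is nonempty, closed, and convex. Each objective is a norm on the free columns, so a minimizer exists. Two minimizers must give equality in the Euclidean triangle inequality. They are then proportional, and hence equal.

For a), suppose first that $\mu_1<1$. We have $w_k^*+\eta\mathbf 1\ge(1+\eta')w_k^*$ for some $\eta'>0$. Thus the value of $J$ at $F=\nu_k$, $\theta=\mu_1$ exceeds one. The claim follows from Lemma 2a), c) and the finiteness of $\hat\Gamma$. If $\mu_1=1$, it follows from Lemma 2b), because $\mathrm{kl}(a,\theta)\to\infty$ as $a\to\mu_k<1$ and $\theta\to1$.

For b), the estimated gaps are within $2\underline m^{-1/3}=o(\underline m^{-1/4})$ of the true gaps. This identifies $S_i(t)$, and also $\hat D\to D$ and $\hat\theta\to\mu_1$. Take any sequence of accurate tables with $\underline m\to\infty$. By a), adding $\eta$ to the suboptimal columns of $w^*$ eventually satisfies (5), for each $\eta>0$. So the plans are bounded, and each limit point has objective value at most that of $w^*$. Each limit point also lies in $\mathcal W(\nu,\hat\Gamma)$, by Lemma 2c) if $\mu_1<1$ and trivially if $\mu_1=1$. By uniqueness it equals $w^*$. ■

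**Lemma 7:** The expected total number of exploitation pulls of suboptimal arms is finite.

*Proof:* Fix an agent $i$. Let $\Delta$ be the smallest positive gap and put $x_t=9\Delta^{-2}\log t$. With $u=\sigma_{j,i}(t)$, call a triple $(t,j,s)$ *relevant* if

$$r(u)\le2x_t/\beta,\qquad\max\{0,u-M\lceil x_t\rceil\}\le s<u.$$

This notion is deterministic. Relevant triples with fixed $j$ and $t\to\infty$ form a critical sequence. Along it the vectors in (8) are bounded, and their limit points lie in $\Gamma_r$. By (A2), uniformly over relevant triples as $t\to\infty$,

$$L_j(s)\ge(1-o(1))\log t,\qquad r(s)=\Omega(\log t).\tag{13}$$

In particular $s\to\infty$, so $g(s)\to\infty$. For large $t$, the window therefore contains all $M\lceil x_t\rceil$ times before $u$, and throughout it

$$g(s)r(s)\ge x_t,\qquad g(s)^{1/4}L_j(s)^{1/2}\ge3\sqrt{2\log t}.\tag{14}$$

Let $\mathcal A_t$ be the event that $d(\hat\nu_{h,k,m},\nu_{h,k})\le\sqrt{2\log t/m}$ for all $h,k$ and $m\le t$. By (10), it fails with probability at most $2NMt^{-3}$. On $\mathcal A_t$,

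$$\mu_k-2\sqrt{2\log t}\,\rho_{i,k}(t)\le Q_{i,k}(t)\le\mu_k\qquad\text{for all }k.\tag{15}$$

Now suppose that $t$ is large, $\mathcal A_t$ holds, and agent $i$ exploits a suboptimal arm in round $t+1$. Then $\max_kQ_{i,k}(t)\le\mu_1-\Delta$. By (15) with $k=1$, some agent $j$ has $m_{j,1}(u)\le8\Delta^{-2}\log t<x_t$.

Lemma 5b) then gives $r(u)\le2x_t/\beta$. By Lemma 5a) and (14), agent $j$ must have cleared arm 1 at some time $s$ for which $(t,j,s)$ is relevant.

By (2), $\rho_{j,k}(s)\ge\rho_{i,k}(t)$ for all $k$. Together with $\mathcal A_t$, (14), and (15), this gives

$$\theta_j(s)\le\max_k\big\{\mu_k-2\sqrt{2\log t}\,\rho_{j,k}(s)\big\}\le\max_kQ_{i,k}(t)\le\mu_1-\Delta.$$

Put $\alpha=1-\Delta/2$, so that $\alpha^2\mu_1\ge\mu_1-\Delta$. Let $m_h$ be the counts of arm 1 in the table of $j$ at time $s$. Take $\lambda_h=\alpha^2\mu_{h,1}$ in the definition of $J$. Since arm 1 was cleared, and $K(F,\cdot)$ is convex with $K(F,0)=0$,

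$$L_j(s)\le\sum_hm_hK(\hat\nu_{h,1,m_h},\alpha^2\mu_{h,1})\le\alpha\sum_hm_hK(\hat\nu_{h,1,m_h},\alpha\mu_{h,1}).$$

By (13), the last sum is at least $\alpha^{-1/2}\log t$. By Lemma 5b), $m_h\le g(u)r(u)+1\le\log^3t$.

For fixed counts, the summands are independent. Lemma 3, Markov's inequality, and a union bound over the counts show that such counts exist with probability at most

$$(1+\log^3t)^{2N}\,t^{-1/\sqrt\alpha}.$$

This bound and $2NMt^{-3}$ are both summable in $t$. ■

**Lemma 8:** If $\Delta_k>0$, then $\limsup_T\mathbf E\,m_{j,k}(T)/r(T)\le w^*_{j,k}+\beta$ for every agent $j$.

*Proof:* Let $Z$ be the least positive integer such that $d(\hat\nu_{h,k',m},\nu_{h,k'})\le m^{-1/3}$ for all $m\ge Z$ and all $h,k'$. By (10), $\mathbf P(Z>z)\le2NM\sum_{m\ge z}e^{-2m^{1/3}}$, so $\mathbf EZ<\infty$.

For large $t$, consider all tables held at times in $[\pi(t),t]$. By Lemma 5b), their counts are at least $\beta\log\pi(\pi(t))$. By (A3), this is at least $g(t)/A$ for a constant $A$.

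Suppose that $t$ is large and $g(t)\ge AZ$. Then all these tables are accurate. By Lemma 6b), their sets $S$ consist exactly of the suboptimal arms, and their plans equal $w^*+o(1)$. In particular, none of them clears arm 1.

We claim that agent $j$ clears arm $k$ at time $t$. This is immediate if $\hat\Gamma$ is empty. Otherwise let $\gamma$ attain the maximum defining $L=L_j(t)$, and write $\sigma_h=\sigma_{h,j}(t)$. Then $r(\sigma_h)\ge\gamma_hL$ for all $h$. The times from $\lfloor\sigma_h/2\rfloor$ to $\sigma_h$ lie in $[\pi(t),t]$, and $r(\lfloor\sigma_h/2\rfloor)\sim r(\sigma_h)$. So Lemma 5b) gives

$$m_{h,1}(\sigma_h)\ge\tfrac12\,g(\pi(t))\,\gamma_hL,\qquad m_{h,k}(\sigma_h)\ge(w^*_{h,k}+\beta/2)\,\gamma_hL.\tag{16}$$

By the first inequality and (A3), the term subtracted from $z_{j,1}(t)$ in (4) is $O(g(t)^{-1/4})$. Hence $\theta_j(t)\ge\mu_1-o(1)$. By the second inequality and Lemmas 2a) and 6a),

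$$J(\hat\nu_k,m_k,\theta_j(t))\ge L\cdot J\big(\hat\nu_k,\gamma\odot(w_k^*+\tfrac\beta2\mathbf 1),\theta_j(t)\big)\ge L.$$

This proves the claim.

Thus for each $\eta>0$ there is a deterministic $t_1$ such that $B_{j,k}(t)\le(w^*_{j,k}+\beta+\eta)r(t)$ whenever $t\ge t_1$ and $g(t)\ge AZ$. It follows that

$$m_{j,k}(T)\le t_1+1+(w^*_{j,k}+\beta+\eta)\,r(T)+\max\{g(t)r(t):t\le T,\ g(t)<AZ\},$$

where an empty maximum is zero. The last term divided by $r(T)$ is at most $AZ$. It tends to zero almost surely because $g(t)\to\infty$. Dominated convergence completes the proof. ■

*Proof of Proposition 1:* Lemmas 7 and 8 give $c_{i,k}\le w^*_{i,k}+\beta$. By (3) and the choice of $w^*$, every $w\in\mathcal W(\nu,\hat\Gamma)$ satisfies

$$\Psi(cD)\le\Psi(w^*D)+\epsilon\le\Psi(wD)+\beta\|wD\|_2+\epsilon\le(1+\epsilon)\Psi(wD)+\epsilon.\qquad■$$

### C. Proofs of the Main Results

*Proof of Theorem 2:* We start with b). Let $\gamma\in\Gamma_r$ arise from a critical sequence. By (8) and the definition of $c$,

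$$\limsup_q\frac{\mathbf E\,n_{h,k}(\sigma_{h,j}(s_q))}{\log t_q}\le\gamma_hc_{h,k}.$$

Lemma 4 gives $\sum_h\gamma_hc_{h,k}K(\nu_{h,k},\lambda_h)\ge1$ for every $\lambda\in[0,1)^N$ with average at least $\mu_1$. Hence $c\in\mathcal W(\nu,\Gamma_r)$.

For c), we verify (A1)–(A3). If some $\sigma_{j,i}$ were bounded, the choice $s_q=0$ would give $0\in\Gamma_r$. So $\tau(t)\to\infty$.

Define $g(0)=1$ and $g(t)=1+g(\pi(t))$. By induction, $g$ is nondecreasing and $g(t)\le2+\log_2t$ for $t\ge1$. It is unbounded because $\pi(t)\to\infty$. Thus (A3) holds.

Round every entry of every vector in $\Gamma_r$ down to an integer power of $1+\epsilon$. The exponents are bounded below because $\gamma_{\min}>0$. By Dickson's lemma, every subset of $\mathbb N^N$ has finitely many minimal elements. Let $\hat\Gamma$ be the finite set of minimal rounded vectors. Then (A2) holds, and $V(\nu,\hat\Gamma)\le(1+\epsilon)V(\nu,\Gamma_r)$ by homogeneity. These values are finite by Lemma 2b). Proposition 1 with small $\epsilon$ gives the first claim, and the resulting algorithm is consistent.

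For the second claim, apply the first with tolerance $\eta'$ to the norm $\Psi(x)=\max_{i,k}|x_{i,k}|/p_{i,k}$. Here $p_{i,k}=\Delta_k(w_{i,k}+\eta')$ for suboptimal $k$, and $p_{i,k}=1$ otherwise. Then $V(\nu,\Gamma_r)\le1$, so $c_{i,k}\le(1+2\eta')(w_{i,k}+\eta')$. Take $\eta'$ small.

Sufficiency in a) follows from c). If $\gamma_{\min}=0$, some agent $h$ has $\inf_{\gamma\in\Gamma_r}\gamma_h=0$. Let all rewards be Bernoulli with mean $1/2$, except that $\mu_{h,2}=1/4$. An algorithm with $O(r(T))$ regret on every instance is consistent and has finite $c$. Part b) with $\lambda=\frac12\mathbf 1$ gives $\gamma_hc_{h,2}\,\mathrm{kl}(\frac14,\frac12)\ge1$ for all $\gamma\in\Gamma_r$, which is impossible. ■

*Proof of Theorem 1:* For a), the integers $\kappa_i(t)$ are deterministic, nondecreasing, and at most $\kappa$. Since $\tau(t)\to\infty$, they eventually equal a common constant $\kappa'\le\kappa$. So (A1) holds, and $\tau(t)+2\ge(t+2)^{1/\kappa'}$ for large $t$. This gives (A3).

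Along a critical sequence we eventually have $s_q\ge t_q^{1/\kappa'}/2$ and $\sigma_{h,j}(s_q)\ge s_q^{1/\kappa'}-2$. All entries in (8) are therefore at least $(\kappa')^{-2}$, which is (A2).

By Lemma 2b), the entries $w_{i,k}=\kappa^2/(N\,\mathrm{kl}(\mu_k,\mu_1))$ on the suboptimal arms define a member of $\mathcal W(\nu,\hat\Gamma)$. Now apply Proposition 1.

For b), there are $i,j$ and $t_q\to\infty$ with $\log\sigma_{j,i}(t_q)=o(\log t_q)$. Taking $s_q=\sigma_{j,i}(t_q)$ gives $0\in\Gamma_{\log}$. Then $\mathcal W(\nu,\Gamma_{\log})$ is empty whenever $\mu_M<\mu_1<1$. By Theorem 2b), $c$ is not finite. ■

*Proof of Corollary 1:* Here $\Gamma_{\log}=\{\mathbf 1\}$ and (A1)–(A3) hold. So (9) follows from Proposition 1, Lemma 2b), and Pinsker's inequality.

For the converse, we may assume that $c$ is finite. Choose $t_q\to\infty$ along which $\mathbf E\,n_{h,k}(t_q)/\log t_q$ converges for all $h$ and all suboptimal $k$. Lemma 4 with $i=j$ and $s_q=t_q$ shows that the limit $w$ belongs to $\mathcal W(\nu,\{\mathbf 1\})$. Hence $\max_iR_i(t_q)/\log t_q\to\Psi_{\max}(wD)\ge V_0$. ■

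*Proof of Remark 3:* We use smallest-first flooding, as in [24]. Split each record of time $2^q$ into $O(Mq^2)$ triples (tag, position, value). Divide the rounds in $(2^q,2^{q+1}]$ into blocks of length $q$. During a block, each agent broadcasts the lexicographically smallest triple of this phase that it holds and has not retired. At the end of the block it retires its smallest such triple.

Once $q\ge(N-1)l$, all agents receive and retire the same triple in each block. For large $q$ there are more blocks than triples, so all records arrive by round $2^{q+1}$.

At time $t$, let every agent use the records with stamp $2^{\lfloor\log_2t\rfloor-1}$ as its table. Section IV-B uses only that the stamps are eventually deterministic, nondecreasing, at most $t$, and satisfy (2), with $\tau$ and $\Gamma_r$ computed from them. The new stamps have these properties and give $\Gamma_{\log}=\{\mathbf 1\}$. So Proposition 1 applies unchanged. ■

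## V. Examples

All examples use the norm $\Psi_{\max}$.

### A. Comparison with Equal Sampling

The algorithm of [8] keeps the agents' pull counts of each arm within a constant of one another. This can cost a factor of $N$.

Let $M=N+1$ and $\mu_1=1-1/(4N)$. Let arm $h+1$ be Bernoulli with mean $1/2$ at agent $h$, and identically $1$ at the other agents. All positive gaps equal $1/(4N)$, and $J(\nu_{h+1},w,\mu_1)=w_h\,\mathrm{kl}(\frac12,\frac34)$. Each agent therefore needs to explore only one suboptimal arm at a logarithmic rate, and $V_0=1/(2N\log\frac43)$. If instead $c_{i,k}$ does not depend on $i$, Theorem 2b) gives $\Psi_{\max}(cD)\ge NV_0$.

### B. Comparison between Long and Short Bursts

Fix $p>1$, a scale $r\in\{\log,\log^2\}$, and times $T_n\to\infty$ with $\log T_{n+1}\sim p\,r(T_n)$. Let the graph be complete during the $\ell_n$ rounds starting at $T_n$, where $1\le\ell_n\le T_n$. In all other rounds it has only self-arcs.

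*Long bursts:* Suppose $\ell_n/\log T_{n+1}\to\infty$, and consider a critical sequence with $T_n\le t<T_{n+1}$. If $s\ge T_n$, all stamps $\sigma_{h,j}(s)$ are at least $T_n$. If $s<T_n$, then (7) eventually forces $t\le2T_n$, and the stamps are at least $T_{n-1}$. In both cases all entries in (8) are at least $1/p$. Equality holds for $i\ne j$, $t=T_{n+1}-1$, and $s=\sigma_{j,i}(t)$. Thus $O(r(T))$ regret is attainable, and $V(\nu,\Gamma_r)=pV_0$.

*Short bursts:* Suppose $\ell_n=O(\log T_{n+1})$. Now $i\ne j$, $t=T_{n+1}-1$, and $s=T_n-1$ form a critical sequence, with

$$\gamma_j=\frac1p,\qquad\gamma_h=\lim_n\frac{\log T_n}{p^2\,r(T_n)}\quad(h\ne j).$$

For $r=\log^2$ this gives $\gamma_{\min}=0$. So $O(\log^2T)$ regret is impossible, although every $\sigma_{j,i}(t)$ is within a factor of two of its value for long bursts. Yet every scale $r'$ with $r'(t)/\log^2t\to\infty$ is attainable, because $\Gamma_{r'}$ is empty.

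For $r=\log$, all entries of vectors in $\Gamma_r$ are at least $p^{-2}$, so $V(\nu,\Gamma_r)\le p^2V_0$. Take $M=2$, $\mu_2<\mu_1<1$, and $\nu_{h,2}=F$ for all $h$. By convexity, $V_0=\Delta_2/(NK(F,\mu_1))$. For large $N$, the choice $\lambda_j=\mu_2$ and $\lambda_h=\mu_1+\Delta_2/(N-1)$ for $h\ne j$ gives

$$V(\nu,\Gamma_r)\ge\frac{p^2\Delta_2}{(N-1)\,K\big(F,\mu_1+\Delta_2/(N-1)\big)}.$$

Hence $V(\nu,\Gamma_r)/V_0\to p^2$ as $N\to\infty$, compared with $p$ for long bursts.

### C. Unknown Graph Sequences

Theorem 1 and Corollary 1 use different inputs, and this cannot be avoided. Consider an algorithm with no advance knowledge of the graphs, and an instance with $\mu_2<\mu_1<1$. Suppose that, for $r=\log$, it has $c_{h,2}\le C$ for all $h$ on all uniformly strongly connected sequences.

Fix an integer $p>1$. Keep the graph complete until a time $s_q$ at which $\mathbf E\,n_{h,2}(s_q)\le(C+1)\log s_q$ for all $h$. Keep it silent through round $t_q=s_q^p$, and repeat. Each $s_q$ exists, because any finite prefix followed by complete graphs is uniformly strongly connected.

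The resulting sequence is polynomially connected. If the algorithm had logarithmic regret on it for all instances, Lemma 4 with $i\ne j$ would give $(C+1)\sum_hK(\nu_{h,2},\mu_1)\ge p$. This fails for large $p$.

## VI. Conclusion

Polynomial connectivity is exactly what distributed bandits with heterogeneous rewards need for logarithmic regret, and one algorithm without global information attains that order on all such sequences. On an arbitrary sequence, the round-trip set determines the attainable slowly varying orders and their arm-wise coefficients. For uniformly strongly connected graphs, this yields the optimal coefficient in place of (1), without doubly stochastic weights.

Two questions remain open. The first is to obtain good finite-time bounds, since the union bound in Lemma 7 has a very poor dependence on $N$. The second is whether the gap described in Remark 1 can be strict for $M>2$ on irregular graph sequences.
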